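\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage[tbtags]{amsmath}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\siw}{\sigma_{W,n}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of Cram\'er type moderate deviations for intermediate trimmed means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Gribkova's theorem on Cram\'er type moderate deviations for intermediate trimmed means. Given the two order statistics at which the sample is cut, the trimmed mean is a sum of bounded i.i.d.\ terms, so there is no remainder to estimate. The only limit theorem quoted is the Berry--Esseen theorem. The argument needs weaker hypotheses than the original one. Any moment of order $p>2$ gives the range $|x|\le c\sqrt{\log n}$ for every $c$, the numbers of trimmed observations may grow arbitrarily slowly, and the trimmed fractions need only be $O((\log n)^{-p/(p-2)})$. This last rate is best possible.
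\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020):} 62G30, 60F10, 60F05, 62E20.

\section{Introduction and main results}\label{intro}

Let $X_{1:n}\le\dots\le X_{n:n}$ be the ordered values of $n$ independent observations $X_1,\dots,X_n$ from a non-degenerate distribution function $F$, and let $Q(t)=\inf\{x:F(x)\ge t\}$, $0<t<1$, be the quantile function. Removing the $k_n$ smallest and the $m_n$ largest observations, where $k_n+m_n<n$, gives the trimmed mean
\[
T_n=\frac1n\sum_{i=k_n+1}^{n-m_n}X_{i:n}.
\]
Put $\alpha_n=k_n/n$ and $\beta_n=m_n/n$, and write $\wedge$, $\vee$ for minimum and maximum. We deal with intermediate trimming, that is,
\begin{equation}\label{inter}
k_n\wedge m_n\to\infty,\qquad \alpha_n\vee\beta_n\to0\qquad(n\to\infty).
\end{equation}

The limit law of $T_n$ was found by \citet{stigler} for fixed trimming fractions. Criteria for asymptotic normality under \eqref{inter} are due to \citet{chm} and \citet{gp}, and second order approximations to \citet{gh14}. \citet{grib} proved that the normal approximation has relative error $o(1)$ in a zone of width $c\sqrt{\log n}$. Later \citet{oor} obtained relative error bounds farther out in the tails, with centering at $\EE X_1$. Their result requires $k_n=m_n=o(n^{(p-2)/(7p-8)})$ when $p>2$ moments exist, so it does not contain Gribkova's.

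The purpose of this note is to give a simpler proof of the main theorem of \citet{grib}. We use the same normalization:
\[
\mu_n=\int_{\alpha_n}^{1-\beta_n}Q(t)\,dt,\qquad
\siw^2=\Var W,\qquad
Z_n=\frac{\sqrt n\,(T_n-\mu_n)}{\siw},
\]
where $W=(X_1\vee Q(\alpha_n))\wedge Q(1-\beta_n)$ is a Winsorized observation. The standard normal distribution function is denoted by $\Phi$, and $\tail=1-\Phi$.

\begin{theorem}\label{thm1}
Let $\EE|X_1|^p<\infty$ for some $p>2$, let \eqref{inter} hold, and let
\begin{equation}\label{rate}
\alpha_n\vee\beta_n=O\bigl((\log n)^{-p/(p-2)}\bigr).
\end{equation}
Then for every $c>0$, uniformly in $|x|\le c\sqrt{\log n}$,
\begin{equation}\label{md}
\PP(Z_n>x)=\tail(x)(1+o(1)),\qquad \PP(Z_n<-x)=\Phi(-x)(1+o(1)).
\end{equation}
\end{theorem}

Theorem~1.1 of \citet{grib} asserts \eqref{md} for $-A\le x\le c\sqrt{\log n}$, with $A>0$ fixed, when $\EE|X_1|^p<\infty$, $\liminf\siw>0$ and
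\[
p>c^2+2,\qquad \frac{\log n}{k_n\wedge m_n}\to0,\qquad
\alpha_n\vee\beta_n=O\bigl((\log n)^{-\gamma}\bigr),\quad \gamma>\frac{2p}{p-2}.
\]
These hypotheses imply ours, so that theorem is a special case of Theorem~\ref{thm1}. The companion results of that paper, on the moments of $T_n$ and on heavy trimming, are not treated here.

Our second result plays no part in the proof of the first. It shows that the rate in \eqref{rate} cannot be relaxed.

\begin{theorem}\label{thm2}
Let $p>2$, let \eqref{inter} hold, and let $\alpha_n(\log n)^{p/(p-2)}$ be unbounded. Then there is a non-degenerate $F$ with $\EE|X_1|^p<\infty$ such that, for every $c>0$, the first relation in \eqref{md} fails to hold uniformly in $0\le x\le c\sqrt{\log n}$ for at least one of the trimming sequences $(k_n,m_n)$ and $(k_n+1,m_n)$.
\end{theorem}

Both theorems are proved in Section~\ref{proofs}.

\section{On the approach}\label{approach}

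\citet{grib} writes $T_n-\mu_n$ as a centered Winsorized mean plus a remainder. The first part is handled by the moderate deviation theorem of \citet{rs} for triangular arrays. The tail of the remainder is split into several probabilities, which are bounded using Bernstein's inequality and an inequality of \citet{sw}. A Slutsky argument then joins the two parts.

We condition instead on the two cut points, which makes $T_n$ exactly an i.i.d.\ sum. This device goes back to \citet{bjerve}; see the account in \citet{gh06}. The closest earlier work is that of \citet{oor}. They combine the same conditioning with tail moment estimates and a self-normalized deviation theorem, and they too need only some $p>2$. What we add is the treatment of the conditional mean. The identity \eqref{ident} below compares it directly with $\mu_n$, so that the trimming bias cancels. The shift that is left is controlled by a single sub-Gaussian variable. We average over this variable rather than bound it by its worst value, and this gives the sharp rate \eqref{rate}.

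We need two classical lemmas, and we prove both. The first is a form of the square root bounds of \citet{okamoto} for binomial tails. Let $U_{1:n}\le\dots\le U_{n:n}$ be the ordered values of independent variables $U_1,\dots,U_n$, uniform on $(0,1)$.

\begin{lemma}\label{lem1}
For $1\le k\le n$ and $z>0$,
\[
\PP\bigl(|\sqrt{nU_{k:n}}-\sqrt k|>z\bigr)\le2e^{-z^2}.
\]
\end{lemma}

\noindent{\bf Proof.}
For $0<t<1$ let $B=\#\{i:U_i\le t\}$ and $r=\sqrt{k/(nt)}$. Using $w\le e^{w-1}$ twice,
\[
\EE r^{B-k}=(1+t(r-1))^n\,r^{-k}\le e^{nt(r-1)+k(1/r-1)}=e^{-(\sqrt{nt}-\sqrt k)^2}.
\]
By Markov's inequality this bounds $\PP(U_{k:n}\le t)=\PP(B\ge k)$ if $nt\le k$, and $\PP(U_{k:n}>t)=\PP(B<k)$ if $nt\ge k$. Take $\sqrt{nt}=\sqrt k\pm z$. If there is no such $t\in(0,1)$, the corresponding tail has probability zero. \hfill$\Box$

\medskip
The second lemma is Cram\'er's theorem for bounded summands, with its usual proof by a change of measure \citep{cramer,feller}. Here and below we use the elementary bound on Mills' ratio
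\begin{equation}\label{mills}
(2\pi)^{-1/2}e^{-y^2/2}\le(1+|y|)\,\tail(y),\qquad y\in\mathbb R,
\end{equation}
which can also be read as $|(\log\tail)'(y)|\le1+|y|$.

\begin{lemma}\label{lem2}
Let $S=\zeta_1+\dots+\zeta_N$ be a sum of i.i.d.\ variables with $\EE S=0$, $\Var S=1$ and $|\zeta_i|\le b$. If $\rho=b(1+|y|)^3$ is below a certain absolute constant, then
\[
\PP(S>y)=\tail(y)(1+O(\rho)),
\]
with an absolute implied constant.
\end{lemma}

\noindent{\bf Proof.}
The Berry--Esseen theorem \citep[Chapter~V]{petrov} implies that, for any sum $S$ of i.i.d.\ terms bounded by $b$, the distribution function of $(S-\EE S)/\sqrt{\Var S}$ is uniformly within $O(b/\sqrt{\Var S})$ of $\Phi$. This settles the case $y\le1$.

Let $y>1$, put $M=\EE e^{y\zeta_1}$, and define $d\widetilde\PP=M^{-N}e^{yS}d\PP$. The $\zeta_i$ remain i.i.d.\ under $\widetilde\PP$. As $N\EE|\zeta_1|^3\le b$, Taylor's formula gives
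\begin{gather*}
N(M-1)=y^2/2+O(by^3),\\
N\EE\zeta_1e^{y\zeta_1}=y+O(by^2),\qquad N\EE\zeta_1^2e^{y\zeta_1}=1+O(by).
\end{gather*}
Since $1/N\le b^2$, it follows that $M^N=e^{y^2/2+O(\rho)}$, and that under $\widetilde\PP$ the sum $S$ has mean $y+O(by^2)$ and variance $1+O(by)$. By the Berry--Esseen theorem, the distribution function of $S-y$ under $\widetilde\PP$ is therefore within $O(by^2)$ of $\Phi$. The function $h(t)=e^{-yt}\ind\{t>0\}$ has total variation $2$, and $\int h\,d\Phi=e^{y^2/2}\tail(y)$. Hence
\[
\PP(S>y)=M^Ne^{-y^2}\,\widetilde\EE h(S-y)
=e^{O(\rho)}\bigl[\tail(y)+O(by^2e^{-y^2/2})\bigr],
\]
and \eqref{mills} finishes the proof. \hfill$\Box$

\section{Proofs}\label{proofs}

We drop the index $n$ from $k_n,m_n,\alpha_n,\beta_n$, put $\ell=\sqrt{\log n}$ and $\sigma^2=\Var X_1$, and take $n$ large. We may assume that $X_i=Q(U_i)$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm1}.}
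All estimates below are uniform in $|x|\le c\ell$.

\smallskip
\noindent{\em Step 1: the cut points.} Put
\[
U=U_{k:n},\quad V=1-U_{n-m+1:n},\quad
\Delta=\sqrt n\,\bigl(|\sqrt U-\sqrt\alpha|\vee|\sqrt V-\sqrt\beta|\bigr).
\]
As $V$ has the law of $U_{m:n}$, Lemma~\ref{lem1} gives $\PP(\Delta>z)\le4e^{-z^2}$. In particular $\EE e^\Delta=O(1)$. Fix $\theta\in(1,p/2)$ and let
\[
\mathcal E=\{\Delta\le c\ell,\ \ U\wedge V>n^{-\theta}\}.
\]
We have $\PP(U\le n^{-\theta})\le\binom nk n^{-\theta k}\le n^{-(\theta-1)k}$, and likewise for $V$. So by \eqref{inter} and \eqref{mills},
\begin{equation}\label{bad}
1-\PP(\mathcal E)=O(n^{-c^2})=o\bigl(\tail(c\ell)\bigr).
\end{equation}

On $\mathcal E$, each of $\alpha,\beta,U,V$ is at most $\tau=(\sqrt{\alpha\vee\beta}+c\ell/\sqrt n)^2$, and $\tau^{1-2/p}=O(\ell^{-2})$ by \eqref{rate}. The function $g(t)=1+(|Q(t)|\vee|Q(1-t)|)$ is non-increasing on $(0,1/2]$, and $g^p$ is integrable there. By H\"older's inequality,
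\begin{equation}\label{eta}
\eta^2:=\int_0^\tau g^2\le\tau^{1-2/p}\Bigl(\int_0^\tau g^p\Bigr)^{2/p}=o(\ell^{-2}).
\end{equation}
Clearly $\tau\le\eta^2$, and monotonicity gives
\begin{equation}\label{g}
g(t)\le\eta\,t^{-1/2},\qquad g(t)=O(t^{-1/p})\qquad(0<t\le\tau).
\end{equation}

\smallskip
\noindent{\em Step 2: conditional mean and variance.}
Condition on a value $(u,v)$ of $(U,V)$ allowed by $\mathcal E$; the estimates will be uniform in this value too. The joint density of the uniform order statistics is constant. Hence the $N=n-k-m$ retained ones are distributed as an ordered uniform sample from $(u,1-v)$. Thus $nT_n$ is conditionally distributed as a sum of $N$ independent copies of $Y=Q(\omega)$, where $\omega$ is uniform on $(u,1-v)$. Let $d$ and $s^2$ be the conditional mean and variance of $Z_n$.

For $j=1,2$, by \eqref{eta} and \eqref{g}, both
\[
\EE Y^j=\frac1{1-u-v}\int_u^{1-v}Q^j
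\quad\text{and}\quad
\EE W^j=\int_\alpha^{1-\beta}Q^j+\alpha Q(\alpha)^j+\beta Q(1-\beta)^j
\]
equal $\EE X_1^j+O(\eta^2)$. So $\Var Y$ and $\siw^2$ both equal $\sigma^2+O(\eta^2)$, and
\begin{equation}\label{var}
s^2=(1-\alpha-\beta)\,\frac{\Var Y}{\siw^2}=1+O(\eta^2).
\end{equation}
Since $\EE Y-Q$ has integral zero over $(u,1-v)$,
\begin{equation}\label{ident}
\begin{split}
\frac{\siw}{\sqrt n}\,d&=\int_\alpha^{1-\beta}[\EE Y-Q(t)]\,dt\\
&=\int_\alpha^u[\EE Y-Q(t)]\,dt+\int_\beta^v[\EE Y-Q(1-t)]\,dt.
\end{split}
\end{equation}
The last two integrands are $O(g(t))=O(\eta\,t^{-1/2})$. Integrating, we get
\begin{equation}\label{mean}
d=O(\eta\Delta).
\end{equation}

\smallskip
\noindent{\em Step 3: averaging.}
Conditionally, $(Z_n-d)/s$ is distributed as a standardized i.i.d.\ sum. Since $|Y|\le g(n^{-\theta})$, its terms are bounded by $b=O(n^{\theta/p-1/2})$, and $b\ell^3\to0$. By \eqref{eta}, \eqref{var} and \eqref{mean},
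\[
y:=(x-d)/s=x+O\bigl(\eta(1+\Delta)\bigr),
\]
and in particular $y=O(\ell)$. Apply Lemma~\ref{lem2} at $y$, and use \eqref{mills} to pass from $\tail(y)$ to $\tail(x)$. This shows that on $\mathcal E$
\[
\left|\log\frac{\PP(Z_n>x\mid U,V)}{\tail(x)}\right|\le\varepsilon_n(1+\Delta),
\]
where $\varepsilon_n=O(b\ell^3+\eta\ell)\to0$ is non-random. By convexity, $e^{\varepsilon a}-1\le\varepsilon e^a$ for $0\le\varepsilon\le1$. Taking expectations and using \eqref{bad}, we obtain
\[
\left|\frac{\PP(Z_n>x)}{\tail(x)}-1\right|
\le\varepsilon_n\,\EE e^{1+\Delta}+\frac{1-\PP(\mathcal E)}{\tail(c\ell)}\longrightarrow0.
\]
This is the first relation in \eqref{md}. The same step applied to $-Z_n$, whose conditional mean and variance are $-d$ and $s^2$, gives the second. \hfill$\Box$

\begin{remark}{\em
The proof uses $\siw$ only through the relation $\siw^2=\sigma^2+O(\eta^2)$. So \eqref{md} also holds with $\sigma$ in place of $\siw$.}
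\end{remark}

\noindent{\bf Proof of Theorem~\ref{thm2}.}
We place a jump of $Q$ at $\alpha_n$, so that trimming one more observation changes the scale $\siw$ appreciably. Put $a_j=(\alpha_j\log j)^{-1/2}$ for large $j$. By hypothesis $\liminf a_j\alpha_j^{1/p}=0$, so there is an infinite set $J$ with $\sum_{j\in J}a_j\alpha_j^{1/p}<\infty$. Define
\[
Q(t)=-\sum_{j\in J}a_j\ind\{t\le\alpha_j\}.
\]
This is a non-constant quantile function, and $\EE|X_1|^p<\infty$ by Minkowski's inequality.

Let $n\in J$ be large, and mark with a prime the quantities that belong to $(k+1,m)$. Up to an additive constant, $-W$ is the sum of the variables $a_j\ind\{U_1\le\alpha_j\}$ over those $j\in J$ with $\alpha\le\alpha_j<1-\beta$. For $-W'$ the sum runs over a subset of these indices that omits $j=n$. The indicators have non-negative covariances, so
\[
\sigma^2\ge\siw^2\ge(\siw')^2+a_n^2\alpha(1-\alpha)=(\siw')^2+(1-\alpha)\ell^{-2}.
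\]
Hence $\siw'/\siw\le1-2\kappa\ell^{-2}$ with $\kappa=1/(8\sigma^2)$.

Next, $T_n\le T_n'$ because $Q\le0$, and $\mu_n'-\mu_n=\int_\alpha^{\alpha+1/n}|Q|=O(n^{1/p-1})$ by H\"older's inequality. As $\siw\to\sigma>0$, it follows that
\[
Z_n\le(\siw'/\siw)\,Z_n'+O(n^{1/p-1/2}).
\]
Thus $Z_n'\le c\ell$ implies $Z_n\le c\ell-c\kappa/\ell$, and so
\[
\PP(Z_n>c\ell-c\kappa/\ell)\le\PP(Z_n'>c\ell).
\]
But $\tail(c\ell-c\kappa/\ell)/\tail(c\ell)\to e^{c^2\kappa}>1$. Therefore the first relation in \eqref{md} cannot hold uniformly in $0\le x\le c\ell$ for both $Z_n$ and $Z_n'$. \hfill$\Box$

\end{document}
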